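# A Short Regret Analysis for Synthetically Controlled Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetically Controlled Thompson Sampling (SCTS) decides, epoch by epoch, whether to treat one large unit, using untreated units to correct for latent shocks. Farias, Moallemi, Peng and Zheng proved that its regret over $T$ epochs with $r$ latent factors is $O(r\sqrt T\log T)$. We give a short proof for the same algorithm under the same assumptions. The proof counts the epochs in which the treatment decision surprises a linear forecaster. It needs neither recovery of the latent factors nor the elliptical potential lemma, and it yields the stronger bound $O(\sqrt{rT\log T})$.

## 1 Introduction

A platform that tests a feature on an entire city faces two difficulties. The city's outcomes drift for reasons unrelated to the feature, and each day spent on the worse option is paid for across the whole city. Synthetic control (Abadie et al., 2010) addresses the first difficulty by tracking the drift in other cities. Farias, Moallemi, Peng and Zheng (2022), henceforth FMPZ, address the second by making the treatment adaptive. Their main theorem bounds the regret of the resulting design, SCTS, by $O(r\sqrt T\log T)$.

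Their proof treats SCTS as a linear contextual bandit whose contexts must be estimated. It has five main ingredients besides a confidence bound for ridge regression:

1. a refinement of the Davis–Kahan theorem, which recovers the contexts up to rotation;
2. invariance of the algorithm under that rotation;
3. a comparison of the norms induced by the estimated and true contexts;
4. a constant lower bound on the probability of the optimal action;
5. the elliptical potential lemma.

This paper keeps the confidence bound and replaces all five with two lemmas of a few lines each. Apart from elementary linear algebra and probability, we quote only the Eckart–Young theorem and the standard bound on the norm of a Gaussian matrix. FMPZ use both as well.

### 1.1 Counting Surprises

SCTS draws a point uniformly from a confidence interval for the treatment effect and acts on its sign. Imagine an observer who forecasts each *decision* by ridge regression on the raw outcomes of the untreated units. Call an epoch a *surprise* if the forecast is off by at least $1/2$.

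*Surprises Shrink the Interval:* The treatment effect is hard to estimate only when the decisions are nearly collinear with the controls. Each surprise rules out a fixed amount of collinearity. After $N$ surprises, the standard error is $O(1/\sqrt{1+N})$, whatever the dimension.

*Regret Forces Surprises:* If the interval covers the true effect, SCTS can err only while it is randomizing between the two actions. One of those actions would be a surprise. We show that an epoch's expected regret is at most the length of the interval times the probability of a surprise.

The $k$th surprise is therefore charged a multiple of $1/\sqrt k$, and the theorem follows by summing over $k$.

### 1.2 Related Literature

*Synthetic Control and Principal Components:* The model, the algorithm and the theorem are due to FMPZ, and theirs is the only earlier proof we know. We keep their decomposition of the ridge error, and Lemma 4.6 sharpens their observation that a mistake requires a long interval. Analyzing principal component regression through the truncated data matrix goes back at least to Agarwal et al. (2021). Agarwal et al. (2023) treat adaptively collected data, with bounds that depend on the spectrum of the signal. Chen (2023) views synthetic control as online regression of outcomes, whereas our forecaster regresses treatments.

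*Online Regression:* The recursion in Lemma 4.5 is a weak form of an identity that is implicit in Azoury and Warmuth (2001) and explicit in Zhdanov and Kalnishkan (2011, Theorem 1 and Section 4.1). Our noise estimate is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). We prove what we need of both.

*Randomized Exploration:* The usual frequentist analyses of linear Thompson sampling rely on a constant probability of optimism (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Abeille et al. (2025) avoid this for smooth, strongly convex action sets. Charging regret to information gained is the idea of Russo and Van Roy (2016). Greenewald et al. (2017) and Krishnamurthy et al. (2018) use randomized actions to separate a treatment effect from a baseline, through estimators that center the actions. Our contribution is to show, by forecasting the decisions, that this mechanism already operates in the uncentered regression of SCTS.

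## 2 Model

We use the model of FMPZ. At each epoch $t=1,\dots,T$, an action $a_t\in\{0,1\}$ is applied to an experimental unit. That unit and $n$ untreated donor units then produce the outcomes

$$
y^0_t=\tau^*a_t+\langle\lambda^*,\bar z_t\rangle+\epsilon^0_t,
\qquad
y^i_t=\langle\lambda^i,\bar z_t\rangle+\epsilon^i_t\quad(1\le i\le n).
$$

The effect $\tau^*\in\mathbb R$, the factors $\bar z_t\in\mathbb R^r$ and the loadings $\lambda^*,\lambda^i\in\mathbb R^r$ are fixed and unknown. The noises are independent $\mathcal N(0,\sigma^2)$. We take $\sigma>0$, since for $\sigma=0$ the same proof applies with its two tail bounds omitted.

The donor outcomes through epoch $t$ form the $n\times t$ matrix

$$
Y_t=\bar Y_t+E_t,\qquad \bar Y_t=\Lambda\bar Z_t^\top,
$$

where $\Lambda$ has rows $\lambda^{i\top}$, $\bar Z_t$ has rows $\bar z_s^\top$, and $E_t$ is the noise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$.

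### 2.1 Dynamic Design and Regret

A design chooses $a_t$ from the earlier observations and independent randomness. The optimal action is $1$ if $\tau^*\ge0$ and $0$ otherwise. With $\Delta\triangleq|\tau^*|$, define

$$
R_t\triangleq\Delta\cdot\mathbf 1\{a_t\text{ is not optimal}\},
\qquad
R(T)\triangleq\mathbb E\sum_{t=1}^TR_t .
$$

### 2.2 Results

**Theorem 2.1 (Informal).** *With $n=\Omega(T)$ donors, and under the assumptions of FMPZ, SCTS has regret $R(T)=O(\sqrt{rT\log T})$.*

This implies the main theorem of FMPZ and improves it by a factor of $\sqrt{r\log T}$. Like their bound, it requires no lower bound on the nonzero singular values of $\bar Y_T$.

## 3 Synthetically Controlled Thompson Sampling

We recall the algorithm. Following FMPZ, we fix the ridge penalty at $1$ and describe the case with no pre-treatment data. Remark 4.8 covers such data. The first action may be arbitrary. For $t\ge1$, the action $a_{t+1}$ is chosen in three steps.

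**Principal Components:** Let $u_s\triangleq n^{-1/2}(y^1_s,\dots,y^n_s)^\top$. Let $\hat U_t\in\mathbb R^{n\times r}$ hold the first $r$ left singular vectors in a full SVD of $Y_t$. The estimated factors are

$$
\hat Z_t\triangleq n^{-1/2}Y_t^\top\hat U_t ,
$$

which FMPZ write as $n^{-1/2}\hat V^r_t\hat\Sigma^r_t$. Row $s$ of this matrix is $u_s^\top\hat U_t$.

**Ridge Regression:** Let $X_t$ be the $t\times(r+1)$ matrix with rows $(a_s,\;u_s^\top\hat U_t)$, and set

$$
\Omega_t\triangleq I+X_t^\top X_t,\qquad
\hat\tau_t\triangleq e_1^\top\Omega_t^{-1}X_t^\top(y^0_1,\dots,y^0_t)^\top,\qquad
\hat\sigma_t^2\triangleq e_1^\top\Omega_t^{-1}e_1 .
$$

**Sampling:** Draw a point uniformly from

$$
\mathcal I_t\triangleq[\hat\tau_t-\beta_t\hat\sigma_t,\ \hat\tau_t+\beta_t\hat\sigma_t].
$$

Set $a_{t+1}=1$ if the point is non-negative, and $a_{t+1}=0$ otherwise. The expansion factor $\beta_t$ is given in (1) below.

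### 3.1 Discussion: Changing Regressors

Every row of $X_t$ is recomputed whenever $\hat U_t$ changes, so $\Omega_t$ has no simple recursion. FMPZ obtain one by passing to the true factors. We pass to the raw vectors $u_s$, which also never change. Regression on $\hat U_t^\top u_s$ is regression on $u_s$ with the coefficient confined to a subspace, so the comparison we need is immediate. The larger dimension $n$ costs nothing, because our recursion depends only on $\|u_s\|$.

## 4 Regret Analysis

As in FMPZ, $\bar Y_T$ has rank $r$, so $r\le n\wedge T$. We use their canonical normalization $\Lambda=\sqrt n\,\bar U$, where $\bar U^\top\bar U=I_r$, and their assumption on it.

**Assumption 4.1.** *$\|\bar z_t\|\le B$ for every $t$, and $\|\lambda^*\|=O(\sqrt r)$.*

Put

$$
\alpha\triangleq20\sigma\sqrt{(n\vee T)/n},\qquad L\triangleq1+B+\alpha,\qquad D_t\triangleq r+1+tL .
$$

The expansion factor specified in Appendix C of FMPZ is

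$$
\beta_t=2\sigma\sqrt{2(r+1)\log(tD_t)}+(1+\alpha)(\|\lambda^*\|+\Delta).\tag{1}
$$

**Theorem 4.2 (SCTS Regret).** *Under Assumption 4.1,*

$$
R(T)\le2\Delta+8L\beta_T\sqrt T.\tag{2}
$$

*In particular, if $n=\Omega(T)$, then $R(T)=O(\sqrt{rT\log T})$, and hence $R(T)=O(r\sqrt T\log T)$.*

The second claim follows from the first, since $n=\Omega(T)$ gives $\alpha=O(\sigma)$ and $\beta_T=O(\sqrt{r\log T})$. As in the original bound, the implied constants depend polynomially on $\sigma$, $B$ and $\Delta$. The proof of (2) also applies to any deterministic non-decreasing sequence that dominates (1), so upper bounds on the unknown parameters suffice to run the algorithm. Appendix B compares explicit constants.

### 4.1 Proof Architecture for Theorem 4.2

We first fix the donor data. We then state two propositions and deduce the theorem from them.

An $n\times T$ matrix $G$ of independent standard normals satisfies

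$$
\mathbb P\big(\|G\|>\sqrt n+\sqrt T+x\big)\le2e^{-x^2/2}\qquad(x\ge0)
$$

(Vershynin, 2012, Corollary 5.35). Taking $x=8\sqrt{n\vee T}$ shows that $\|E_T\|\le\alpha\sqrt n/2$ except with probability at most $2e^{-32T}$. The exceptional event contributes at most $2Te^{-32T}\Delta\le\Delta/2$ to $R(T)$. Outside it, $\|u_t\|\le B+\alpha/2$, and so for all $t\le T$,

$$
\|E_t\|\le\alpha\sqrt n/2,\qquad 1+\|u_t\|^2\le L^2.\tag{3}
$$

**From here on, all probabilities and expectations are conditional on a donor matrix $Y_T$ satisfying (3).** Every $u_t$ and $\hat U_t$ is then a constant. The noises $\epsilon^0_t$ and the sampler's randomness are independent of $Y_T$, so their law is unchanged.

Let $\mathcal H_t$ be generated by $(a_s,y^0_s)_{s\le t}$. The *clean event* is $C_t\triangleq\{\tau^*\in\mathcal I_t\}$, which belongs to $\mathcal H_t$.

**Proposition 4.3 (Clean event).** *For $1\le t\le T$, $\ \mathbb P(C_t)\ge1-1/(4t^2)$.*

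The proof is in Appendix A. Next we define the forecaster, which appears only in the analysis. For $t\ge0$, let $w_t\in\mathbb R^n$ minimize

$$
F_t(w)\triangleq1+\|w\|^2+\sum_{s=1}^t\big(a_s-\langle w,u_s\rangle\big)^2 .
$$

The surprise indicator and the surprise count are

$$
S_{t+1}\triangleq\mathbf 1\big\{|a_{t+1}-\langle w_t,u_{t+1}\rangle|\ge\tfrac12\big\},
\qquad N_t\triangleq\sum_{s=1}^tS_s .
$$

**Proposition 4.4 (Single-step regret).** *For $1\le t<T$, on $C_t$,*

$$
\mathbb E[R_{t+1}\mid\mathcal H_t]\le\frac{4L\beta_t}{\sqrt{1+N_t}}\;\mathbb E[S_{t+1}\mid\mathcal H_t].
$$

Theorem 4.2 now follows by summation. Charge $\Delta$ for the first epoch and for each failure of $C_t$. The two propositions give

$$
\mathbb E\sum_{t=1}^TR_t
\le\Delta+\Delta\sum_{t\ge1}\frac1{4t^2}
+4L\beta_T\;\mathbb E\sum_{t=1}^{T-1}\frac{S_{t+1}}{\sqrt{1+N_t}}.\tag{4}
$$

The first two terms total less than $3\Delta/2$. If epoch $t+1$ is the $k$th surprise, then $1+N_t=k$. On every sample path, the last sum is therefore at most $\sum_{k=1}^Tk^{-1/2}\le2\sqrt T$. Averaging over $Y_T$ and adding the $\Delta/2$ set aside above gives (2). $\square$

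### 4.2 Bounding the Single-Step Regret

Proposition 4.4 rests on the two facts described in Section 1.1.

**Lemma 4.5 (Surprises shrink the interval).** *For every action sequence and $1\le t\le T$, $\ \hat\sigma_t\le2L/\sqrt{1+N_t}$.*

**Lemma 4.6 (Regret forces surprises).** *For $1\le t<T$, on $C_t$,*

$$
\mathbb E[R_{t+1}\mid\mathcal H_t]\le2\beta_t\hat\sigma_t\,\mathbb E[S_{t+1}\mid\mathcal H_t].
$$

Substituting the first lemma into the second proves the proposition.

**Proof of Lemma 4.5:** Let $J_t\triangleq\min_wF_t(w)$, so that $J_0=1$. The vector $v=\Omega_t^{-1}e_1/\hat\sigma_t^2$ has first coordinate $1$, so we may write $v=(1,-q)$. Since $\hat U_t$ has orthonormal columns,

$$
\hat\sigma_t^{-2}=v^\top\Omega_tv=\|v\|^2+\|X_tv\|^2=F_t(\hat U_tq)\ge J_t .
$$

Now fix $0\le s<T$, and let $d=a_{s+1}-\langle w_s,u_{s+1}\rangle$. The quadratic $F_s$ is minimized at $w_s$ and has Hessian at least $2I$. Hence, for every $h\in\mathbb R^n$,

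$$
F_{s+1}(w_s+h)\ \ge\ J_s+\|h\|^2+\big(d-\langle h,u_{s+1}\rangle\big)^2\ \ge\ J_s+\frac{d^2}{1+\|u_{s+1}\|^2}.
$$

The second step is Cauchy–Schwarz applied to $d=\langle h,u_{s+1}\rangle+(d-\langle h,u_{s+1}\rangle)\cdot1$. Minimizing over $h$ and using (3) gives $J_{s+1}\ge J_s+S_{s+1}/(4L^2)$. Thus

$$
\hat\sigma_t^{-2}\ge J_t\ge1+\frac{N_t}{4L^2}\ge\frac{1+N_t}{4L^2}.\qquad\square
$$

**Proof of Lemma 4.6:** Let $p$ be the probability, given $\mathcal H_t$, that $a_{t+1}$ is not optimal. The left side equals $\Delta p$, so we may assume $\Delta,p>0$.

Then $\mathcal I_t$ contains both $\tau^*$ and a point of the opposite sign. It therefore contains the open segment between $0$ and $\tau^*$. Every draw from this segment selects the optimal action, so

$$
1-p\ge\frac{\Delta}{2\beta_t\hat\sigma_t}.\tag{5}
$$

The forecast $\langle w_t,u_{t+1}\rangle$ is $\mathcal H_t$-measurable, because $u_{t+1}$ is a constant. At least one of the actions $0$ and $1$ lies at distance at least $1/2$ from it. Consequently,

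$$
\mathbb E[S_{t+1}\mid\mathcal H_t]\ge\min\{p,1-p\}\ge p(1-p)\ge\frac{\Delta p}{2\beta_t\hat\sigma_t}.\qquad\square
$$

**Remark 4.7 (Logarithmic regret).** Suppose $\Delta>0$. By (5) and Lemma 4.5, on $C_t$ we can have $p>0$ only if $1+N_t\le(4L\beta_T/\Delta)^2$. Keeping only those terms in (4) gives

$$
R(T)\le2\Delta+32L^2\beta_T^2/\Delta .
$$

For a fixed nonzero effect and $n=\Omega(T)$, the regret is thus $O(r\log T)$.

**Remark 4.8 (Pre-treatment data).** Proposition 4.3 and Lemma 4.5 hold for every design, including one that begins with $T_0$ untreated epochs. Start the clock at the first of these, and use the horizon $T_0+T$ in $\alpha$ and in (3). Summing over the $T$ treatment epochs gives (2) with $\beta_{T_0+T}$ in place of $\beta_T$.

## 5 Limitations and Open Directions

The argument relies on the structure of the FMPZ model, and it leaves some questions open.

*Dependence on the Rank:* The rank enters (2) only through $\beta_T$, which comes from a confidence bound on all $r+1$ coefficients. The proof needs coverage of just one of them. Any smaller expansion factor that preserves Proposition 4.3 would improve (2) at once. We make no claim that $\sqrt r$ is necessary.

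*Donors That Respond:* Conditioning on $Y_T$ is harmless because the treatment does not affect the donors. A model with spill-over between units would need a different argument.

*Several Treatments:* Lemma 4.6 uses the fact that there are two actions and a scalar effect. We have not extended it to a larger menu of interventions.

## A Proof of Proposition 4.3

Fix $t$, and drop it from the subscripts of all matrices. Write $y=(y^0_s)_{s\le t}$ and $\epsilon=(\epsilon^0_s)_{s\le t}$.

**Bias:** The Eckart–Young theorem says that $\hat U\hat U^\top Y$ is a closest matrix to $Y$, in operator norm, among those of rank at most $r$. Since $\bar Y$ has rank at most $r$, (3) gives

$$
\|\bar Y-\hat U\hat U^\top Y\|\le\|\bar Y-Y\|+\|Y-\hat U\hat U^\top Y\|\le2\|E\|\le\alpha\sqrt n .
$$

Set $\lambda=\hat U^\top\bar U\lambda^*$ and

$$
b=\bar Z\lambda^*-\hat Z\lambda=n^{-1/2}\big(\bar Y-\hat U\hat U^\top Y\big)^\top\bar U\lambda^* .
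$$

Then $\|\lambda\|\le\|\lambda^*\|$ and $\|b\|\le\alpha\|\lambda^*\|$. With $\theta=(\tau^*,\lambda)$, we have $y=X\theta+b+\epsilon$, and so

$$
\hat\tau_t-\tau^*=e_1^\top\Omega^{-1}\big(X^\top\epsilon+X^\top b-\theta\big).
$$

Let $Q=\|X^\top\epsilon\|_{\Omega^{-1}}$. By Cauchy–Schwarz, together with $X\Omega^{-1}X^\top\preceq I$ and $\Omega^{-1}\preceq I$,

$$
\frac{|\hat\tau_t-\tau^*|}{\hat\sigma_t}\le Q+\|b\|+\|\theta\|\le Q+(1+\alpha)(\|\lambda^*\|+\Delta).\tag{6}
$$

**Noise:** Let $x_s=(a_s,\hat U^\top u_s)$ be row $s$ of $X$. Because the donors are fixed, its only random entry is $a_s$. Given $\mathcal H_{s-1}$ and $a_s$, the noise $\epsilon^0_s$ is $\mathcal N(0,\sigma^2)$. Successive conditioning therefore gives, for each fixed $v\in\mathbb R^{r+1}$,

$$
\mathbb E\exp\Big(\sum_{s\le t}\Big[\langle v,x_s\rangle\,\epsilon^0_s/\sigma-\tfrac12\langle v,x_s\rangle^2\Big]\Big)=1 .
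$$

Integrate over $v\sim\mathcal N(0,I)$, exchange the integrals by Tonelli's theorem, and complete the square. This yields

$$
\mathbb E\Big[(\det\Omega)^{-1/2}\,e^{Q^2/(2\sigma^2)}\Big]=1 .
$$

By (3), $\|x_s\|\le L$, so every eigenvalue of $\Omega$ is at most $1+tL^2\le D_t^2$. Hence $\mathbb E\,e^{Q^2/(2\sigma^2)}\le D_t^{r+1}$. Since $D_t\ge2$, Markov's inequality gives

$$
\mathbb P\Big(Q>2\sigma\sqrt{2(r+1)\log(tD_t)}\Big)\le D_t^{r+1}(tD_t)^{-4(r+1)}\le\frac1{4t^2}.
$$

Outside this event, (1) and (6) give $|\hat\tau_t-\tau^*|\le\beta_t\hat\sigma_t$, which is $C_t$. $\square$

## B Comparison of Explicit Constants

This appendix is not needed for Theorem 4.2. Appendix C of FMPZ states the explicit bound

$$
R(T)\le4\Delta+10\beta_T(1+\alpha)B\sqrt{(r+1)T\log\Big(1+\frac{TB^2}{r+1}\Big)} .
$$

There $B$ also serves as a norm bound on regressors that contain the coordinate $a_t$, so we read the formula with $B\ge1$. In that range it is also a consequence of our analysis.

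For $T\ge6$, we have $L\le2(1+\alpha)B$ and

$$
(r+1)\log\Big(1+\frac{TB^2}{r+1}\Big)\ge2\log4>1.6^2 ,
$$

so (2) is the smaller bound. For $T\le5$, the formula follows from $R(T)\le5\Delta$ and $\beta_T\ge\Delta$.
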